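\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,a4wide}

\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{\scriptscriptstyle\geq0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The corona theorem for $A_{0}+AP_{+}$]{A short proof of the corona
theorem for the algebra $A_{0}+AP_{+}$ of stable transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_{0}+AP_{+}$ be the Banach algebra on the closed right half-plane formed
by adding causal almost periodic functions to continuous functions that are
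holomorphic in the interior and vanish at infinity. We give a short proof of
the corona theorem of Frentz and Sasane for this algebra, for any finite number
of functions. The proof folds the underlying measures onto a short interval and
applies the maximum principle. It requires no description of the maximal ideals
and no appeal to Kronecker's theorem. We also recover, in a few lines each, two
further results of Frentz and Sasane:
\begin{enumerate}
\item Every complex homomorphism of $A_{0}+AP_{+}$ has one of three explicit
forms.
\item The maximal ideal space of $A_{0}+AP_{+}$ is contractible.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to give a simple proof of the corona theorem for
a Banach algebra of stable transfer functions studied by Frentz and Sasane
\cite{FS}.

The algebra is built from Laplace transforms. Put
$\Cp:=\{s\in\mC:\operatorname{Re}(s)\geq0\}$, and let $\calM$ be the space of
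complex Borel measures on $[0,+\infty)$ that are the sum of an absolutely
continuous measure and a discrete one. The functions
\[
\widehat{\mu}(s):=\int_{[0,+\infty)}e^{-ts}\,d\mu(t)\qquad(s\in\Cp,\ \mu\in\calM)
\]
form the class $\calA_{+}$, familiar from the control of systems with delays.
Its closure in the supremum norm is the following algebra (see
Lemma~\ref{basic}).

\begin{definition}
Let $A_{0}$ consist of the continuous functions $f:\Cp\to\mC$ that are
holomorphic in the interior and satisfy $f(s)\to0$ as $|s|\to\infty$. For
$t\geq0$ put $e_{t}(s):=e^{-ts}$, and let $AP_{+}$ be the uniformly closed
linear span of these functions on $\Cp$. The sum $A_{0}+AP_{+}$ is given
pointwise operations and the norm $\|f\|_{\infty}:=\sup_{s\in\Cp}|f(s)|$.
\end{definition}

The main theorem is the following. The case $m=2$, which tests whether a
factorization of a plant is coprime, is \cite[Theorem~1.2]{FS}.

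\begin{theorem}\label{corona}
For $f_{1},\dots,f_{m}\in A_{0}+AP_{+}$, these two conditions are equivalent:
\begin{enumerate}
\item $f_{1}g_{1}+\dots+f_{m}g_{m}=1$ for some
$g_{1},\dots,g_{m}\in A_{0}+AP_{+}$.
\item $\displaystyle\inf_{s\in\Cp}\big(|f_{1}(s)|+\dots+|f_{m}(s)|\big)>0$.
\end{enumerate}
\end{theorem}

We also include a brief proof of the second main result of that paper,
\cite[Theorem~1.3]{FS}.

\begin{theorem}\label{contractible}
The maximal ideal space $\fM(A_{0}+AP_{+})$, with its Gelfand topology, can be
contracted to a point.
\end{theorem}

The proof of the corona theorem in \cite{FS} has three stages:
\begin{enumerate}
\item The complex homomorphisms are classified, using the maximal ideal space
of the disc algebra and the Arens--Singer theorem \cite{AS}.
\item The delays are expressed in a rationally independent basis, and
Kronecker's theorem is used to approximate a possibly discontinuous character
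of $\mR$ by a continuous one.
\item Almost periods are used to move the resulting point far enough away for
the $A_{0}$-parts to be negligible.
\end{enumerate}
For $\calA_{+}$, the approach through a list of the maximal ideals is classical
\cite[\S4.18]{HP}. For $AP_{+}$ and its subalgebras given by semigroups of
delays, see B\"ottcher \cite{Bo}. Fueyo and Chitour \cite{FC} follow the method
of \cite{FS}, including Kronecker's theorem, in a related problem for finite
sums of point masses.

The proof below has none of these stages, and it treats point delays and
distributed delays together. Given a homomorphism $\varphi$, we reduce the data
modulo the single function $e_{h}-\varphi(e_{h})$, with $h$ small. The
remainders only involve delays in $[0,h]$. Hence their complex conjugates on
the imaginary axis, once multiplied by $e_{h}$, belong to the algebra. This
makes a sum of squares available, as in a self-adjoint algebra, at a cost
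proportional to $1-|\varphi(e_{h})|$. Except in one trivial case, this cost
tends to $0$ with $h$.

The separate devices are familiar. Cutting the time axis into blocks of length
$h$ is the lifting of sampled-data control \cite{BP}. Quotients by an
exponential polynomial are used in \cite{FC}, where they serve to produce a
Banach algebra. The conjugation is a continuous version of the passage from a
polynomial $p$ to its reciprocal $z^{n}\overline{p(1/\overline{z})}$. We do not
know of an earlier proof that combines them in this way. For
Theorem~\ref{contractible} no new idea is claimed: the homotopy is the one in
\cite{FS}, used earlier for almost periodic functions by Brudnyi \cite{Br}, and
we check its continuity by duality, much as in \cite[Example~3.3]{BS}. The
results of \cite{FS} on divisibility and coherence are not considered here.

The remaining sections have the following content:
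\begin{enumerate}
\item Section~\ref{prel} fixes notation and records the standard facts that we
need.
\item Section~\ref{sec:corona} proves Theorem~\ref{corona}.
\item Section~\ref{sec:max} deduces the list of homomorphisms given in
\cite[Theorem~3.1]{FS}.
\item Section~\ref{sec:contr} proves Theorem~\ref{contractible}.
\end{enumerate}

\section{Preliminaries and notation}\label{prel}

We abbreviate $A:=A_{0}+AP_{+}$. The total variation norm of a measure $\mu$ is
denoted by $\|\mu\|$, so that $\|\widehat{\mu}\|_{\infty}\leq\|\mu\|$. The
space $\calM$ is complete in this norm. Absolute continuity and discreteness
are each preserved by restriction, translation, reflection and complex
conjugation.

We identify $\fM(A)$ with the set of nonzero homomorphisms $\varphi:A\to\mC$,
with the topology of pointwise convergence. From Gelfand theory we need only
the following: in a commutative unital Banach algebra, each proper ideal lies
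in the kernel of such a homomorphism, and each such homomorphism has norm $1$
\cite[Chapters~10 and~11]{Ru}.

The maximum principle is used in this form. If $f$ is bounded and continuous on
$\Cp$ and holomorphic in the interior, then
\begin{equation}\label{max}
\|f\|_{\infty}=\sup_{\omega\in\mR}|f(i\omega)|.
\end{equation}
(Apply the usual maximum principle to $f(s)/(1+\eta s)$, which vanishes at
infinity, and let $\eta\downarrow0$.)

The next lemma is part of the setting of \cite{FS}, where it is stated without
proof. We verify it for completeness.

\begin{lemma}\label{basic}
$A$ is a Banach algebra, and $\calA_{+}$ is a dense subspace of $A$.
\end{lemma}

\begin{proof}
Both $A_{0}$ and $AP_{+}$ are uniformly closed algebras, and
$AP_{+}\cdot A_{0}\subset A_{0}$. So $A$ is an algebra, and it is complete
provided that $\|p\|_{\infty}\leq\|g+p\|_{\infty}$ for $g\in A_{0}$ and
$p\in AP_{+}$. It suffices to check this for a finite sum
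$p=\sum_{k}a_{k}e_{t_{k}}$. The sequence $(e^{-ilt_{k}})_{k}$, $l=1,2,\dots$,
has a convergent subsequence. Taking differences of widely spaced indices, we
obtain $\omega_{n}\to\infty$ with $e^{-i\omega_{n}t_{k}}\to1$ for each $k$.
Then $p(s)=\lim_{n}(g+p)(s+i\omega_{n})$, which gives the inequality.

Transforms of discrete measures lie in $AP_{+}$. Transforms of $L^{1}$
functions lie in $A_{0}$, because step functions are dense in $L^{1}$ and
$(e^{-as}-e^{-bs})/s\in A_{0}$ for $0\leq a<b$. Thus $\calA_{+}\subset A$.
Finally, $s\mapsto1/(1+s)$ maps $\Cp\cup\{\infty\}$ onto a closed disc, so every
element of $A_{0}$ is a uniform limit of polynomials in $1/(1+s)$. Density
follows, since $\calA_{+}$ contains each $e_{t}$ and also each $(1+s)^{-k-1}$,
the transform of $t^{k}e^{-t}/k!$.
\end{proof}

\section{Corona theorem for $A_{0}+AP_{+}$}\label{sec:corona}

\begin{proposition}\label{key}
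If $\varphi\in\fM(A)$ and $f_{1},\dots,f_{m}\in\ker\varphi$, then
$\displaystyle\inf_{s\in\Cp}\sum_{j=1}^{m}|f_{j}(s)|=0$.
\end{proposition}

\begin{proof}
The infimum depends continuously on the $f_{j}$, and by Lemma~\ref{basic} the
functions $g-\varphi(g)$, $g\in\calA_{+}$, are dense in $\ker\varphi$. After
scaling, we may therefore assume that $f_{j}=\widehat{\mu}_{j}$ with
$\mu_{j}\in\calM$ and $\|\mu_{j}\|\leq1$. For a positive integer $N$, put
\[
h:=1/N,\qquad c:=\varphi(e_{h}),\qquad\text{so that }|c|\leq1\text{ and }
c^{N}=\varphi(e_{1}).
\]
The objects constructed below depend on $N$, which will tend to infinity.

\medskip

\noindent{\bf Step 1: folding onto $[0,h]$.} For $k\geq0$ define
$\mu_{j,k}\in\calM$, carried by $[0,h)$, by $\mu_{j,k}(E):=\mu_{j}(kh+E)$ for
Borel sets $E\subset[0,h)$. Then $\sum_{k}\|\mu_{j,k}\|\leq1$. We expand $f_{j}$
in powers of $e_{h}$, and define $F_{j}$ by substituting $c$ for $e_{h}$:
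\[
f_{j}=\sum_{k\geq0}e_{h}^{k}\,\widehat{\mu}_{j,k},\qquad
F_{j}:=\sum_{k\geq0}c^{k}\,\widehat{\mu}_{j,k}.
\]
Both series converge in $A$. Applying $\varphi$, or evaluating at a point, we
get
\begin{equation}\label{fold}
\varphi(F_{j})=\varphi(f_{j})=0,\qquad\text{and}\qquad
F_{j}(s)=f_{j}(s)\ \text{ whenever }e^{-hs}=c.
\end{equation}
Moreover $F_{j}=\widehat{\nu}_{j}$, where
$\nu_{j}:=\sum_{k}c^{k}\mu_{j,k}\in\calM$ is carried by $[0,h]$ and
$\|\nu_{j}\|\leq1$.

If $\varphi(e_{1})=0$, then $c=0$ and $\nu_{j}$ is the restriction of $\mu_{j}$
to $[0,h)$. So $F_{j}$ tends uniformly to the constant $\mu_{j}(\{0\})$, which
must be $0$ by \eqref{fold}. Hence $f_{j}(x)\to0$ as $x\to+\infty$ for every
$j$, and we are done. From now on let $\varphi(e_{1})\neq0$. Then
\[
|c|=|\varphi(e_{1})|^{1/N}\to1.
\]

\noindent{\bf Step 2: a sum of squares.} Adjoin the function
$F_{0}:=(e_{h}-c)/2$. It too lies in $\ker\varphi$ and is the transform of a
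measure $\nu_{0}\in\calM$ carried by $[0,h]$, with $\|\nu_{0}\|\leq1$. For
$0\leq j\leq m$, the function
\[
F_{j}^{*}(s):=\int_{[0,h]}e^{-(h-t)s}\,d\overline{\nu_{j}}(t)
\]
belongs to $\calA_{+}$, and
$F_{j}^{*}(i\omega)=e^{-ih\omega}\,\overline{F_{j}(i\omega)}$ for
$\omega\in\mR$. Set
\[
G:=(m+1)e_{h}-\sum_{j=0}^{m}F_{j}F_{j}^{*}\in A.
\]
Then $\varphi(G)=(m+1)c$. Since $|F_{j}|\leq1$, we also have
$|G(i\omega)|=m+1-\sum_{j=0}^{m}|F_{j}(i\omega)|^{2}$. By \eqref{max}, the
inequality $|\varphi(G)|\leq\|G\|_{\infty}$ now reads
\begin{equation}\label{squares}
\inf_{\omega\in\mR}\sum_{j=0}^{m}|F_{j}(i\omega)|^{2}\leq(m+1)(1-|c|).
\end{equation}

\noindent{\bf Step 3: returning to $f_{j}$.} By \eqref{squares}, we can choose
$\omega=\omega(N)\in\mR$ so that $F_{j}(i\omega)\to0$ for $0\leq j\leq m$. For
$j=0$ this says that $e^{-ih\omega}/c\to1$. So we can write
$e^{-ih\omega}/c=e^{z}$ with $z=z(N)\to0$. The point
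\[
s:=i\omega+z/h
\]
satisfies $e^{-hs}=c$, and it lies in $\Cp$ because $|c|\leq1$. For
$0\leq t\leq h$, the derivative of $e_{t}$ is bounded by $h$ on $\Cp$, so
$|e^{-ts}-e^{-it\omega}|\leq|z|$. Integrating against $\nu_{j}$ and using
\eqref{fold}, we conclude that
\[
|f_{j}(s)|=|F_{j}(s)|\leq|F_{j}(i\omega)|+|z|\to0\qquad(1\leq j\leq m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{corona}]
If (1) holds, then $1\leq\max_{j}\|g_{j}\|_{\infty}\cdot\sum_{j}|f_{j}(s)|$ for
all $s\in\Cp$, which gives (2). If (1) fails, then $f_{1},\dots,f_{m}$ generate
a proper ideal, so they lie in the kernel of some $\varphi\in\fM(A)$. By
Proposition~\ref{key}, (2) fails.
\end{proof}

\begin{remark}
The proof never separates the discrete part of a measure from the rest. It
applies word for word when $\calM$ is replaced by the space of all complex
Borel measures on $[0,+\infty)$, and $A$ by the uniform closure of their
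Laplace transforms. So Theorem~\ref{corona} also holds in that Banach algebra,
with the solutions $g_{j}$ taken in the uniform closure.
\end{remark}

\section{The maximal ideal space of $A_{0}+AP_{+}$}\label{sec:max}

The list of homomorphisms from which \cite{FS} starts is now a consequence. By
a \emph{character} we mean a group homomorphism from $\mR$ to the unit circle,
not necessarily continuous. Note that the limit
\[
f(+\infty):=\lim_{\operatorname{Re}(s)\to+\infty}f(s)
\]
exists for $f\in A_{0}$ and for $f=e_{t}$, and hence for all $f\in A$.

\begin{theorem}\label{maxideal}
The evaluations at points of $\Cp$ are dense in $\fM(A)$. Each
$\varphi\in\fM(A)$ has one of the following forms:
\begin{itemize}
\item[(a)] $\varphi$ is evaluation at a point of $\Cp$.
\item[(b)] $\varphi(f)=f(+\infty)$ for all $f\in A$.
\item[(c)] For some $\sigma\geq0$ and some character $\chi$,
\[
\varphi\Big(g+\sum_{k}a_{k}e_{t_{k}}\Big)=\sum_{k}a_{k}e^{-\sigma t_{k}}\chi(t_{k})
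\]
whenever $g\in A_{0}$ and the sum on the left is finite or uniformly
convergent. Such functions are dense in $A$, so this determines $\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
Applied to functions of the form $f_{j}-\varphi(f_{j})$, Proposition~\ref{key}
shows that every neighbourhood of $\varphi$ contains a point evaluation. So
there is a net $s_{\alpha}=\sigma_{\alpha}+i\omega_{\alpha}$ in $\Cp$ with
$f(s_{\alpha})\to\varphi(f)$ for all $f\in A$. If the net has a cluster point in
$\Cp$, then (a) holds. Otherwise $|s_{\alpha}|\to\infty$, and $\varphi$ vanishes
on $A_{0}$. By Tychonoff's theorem, we may pass to a subnet along which
$\sigma_{\alpha}\to\sigma\in[0,+\infty]$ and the characters
$t\mapsto e^{-i\omega_{\alpha}t}$ converge pointwise to a character $\chi$. If
$\sigma=+\infty$, we have (b). If $\sigma<+\infty$, then
$\varphi(e_{t})=e^{-\sigma t}\chi(t)$ for all $t\geq0$, which gives (c).
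\end{proof}

\section{Contractibility of $\fM(A_{0}+AP_{+})$}\label{sec:contr}

This section is independent of Sections~\ref{sec:corona} and~\ref{sec:max}.
Letting translations act on the algebra avoids any case distinction between
homomorphisms.

\begin{proof}[Proof of Theorem~\ref{contractible}]
For $f\in A$ and $0\leq x<+\infty$ put $(T_{x}f)(s):=f(s+x)$, and let
$T_{+\infty}f$ be the constant function $f(+\infty)$. Each $T_{x}$ is a unital
algebra homomorphism $A\to A$ of norm $1$. For fixed $f$, the map
$x\mapsto T_{x}f$ is norm continuous on $[0,+\infty]$. Indeed, for $f=e_{t}$
this follows from $T_{x}e_{t}=e^{-xt}e_{t}$, for $f\in A_{0}$ from uniform
continuity and decay at infinity, and in general by linearity and density.

Define $H:\fM(A)\times[0,+\infty]\to\fM(A)$ by
$H(\varphi,x):=\varphi\circ T_{x}$. For each $f\in A$,
\[
|\psi(T_{y}f)-\varphi(T_{x}f)|\leq\|T_{y}f-T_{x}f\|_{\infty}
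+|\psi(T_{x}f)-\varphi(T_{x}f)|,
\]
and the right-hand side tends to $0$ as $(\psi,y)\to(\varphi,x)$. Thus $H$ is
continuous. Also $H(\varphi,0)=\varphi$, while $H(\varphi,+\infty)$ is the
homomorphism $f\mapsto f(+\infty)$, whatever $\varphi$ is. Since $[0,+\infty]$
is homeomorphic to $[0,1]$, $H$ is the required contraction.
\end{proof}

\end{document}
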